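# A Second-Moment Proof of the Regret Bound for Adaptive Sensor Placement

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Thompson sampling for placing sensors on an interval where events follow an inhomogeneous Poisson process. Grant et al. (2019) bounded its Bayesian regret over $T$ rounds by $O(T^{2/3}\sqrt{\log T})$, using confidence bounds and Bernstein's inequality. We obtain this bound from the Cauchy–Schwarz inequality and the variance of a sample mean, and the terms due to learning come out smaller. The constant printed in their discretisation term is too small, as we show by example. We prove the theorem with that constant corrected. We also recover the printed inequality for histogram priors and, under any prior on bounded rates, for all large $T$.

## 1 Introduction

This paper revisits the sensor placement problem of Grant et al. (2019). In each round a decision-maker covers part of $[0,1]$ with $U$ sensors, pays $C$ per unit length covered, and gains one unit for each event detected. Events follow a Poisson process with an unknown rate $\lambda\le\lambda_{\max}$, and are seen only where sensors are placed.

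Grant et al. apply Thompson sampling (TS) to a histogram with $K_t$ bins in round $t$. Their main result (their Theorem 2) states that if $\underline K t^{1/3}\le K_t\le\overline K t^{1/3}$, then the Bayesian regret satisfies

$$
\begin{aligned}
BReg(T)\le{}&4\overline K\big(\log(T+1)\log T+2\lambda_{\max}\big)T^{1/3}\\
&+\Big(CU\underline K^{-1}+\sqrt{24\overline K\lambda_{\max}\log T}\Big)T^{2/3}.
\end{aligned}\tag{1}
$$

Their proof builds horizon-dependent confidence bounds for every action and sums their widths. It controls the failure probabilities with a Bernstein inequality and a union bound over bins and sample sizes.

None of these steps is needed. The regret that one bin contributes in one round is a covariance. Its square is at most the probability of sensing the bin, multiplied by the mean squared error of the bin's empirical mean. A squared error is therefore charged only when the bin is sensed, which happens at most once for each sample size. The expected charges form a harmonic series.

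Section 2 discusses earlier work and Section 3 sets out the model. Section 4 derives the bound from two lemmas, which are proved in Appendix A. Appendix B gives the counterexample and plays no part in the proof.

### 1.1 Principal Contributions

We give (i) a self-contained proof of the regret bound that uses only the mean and variance of the Poisson distribution; (ii) smaller learning terms, with $\sqrt{24}$ replaced by $\sqrt3$ and the $T^{1/3}\log^2T$ term removed; and (iii) a correction of $CU\underline K^{-1}$ in (1) to $3CU\underline K^{-1}$, with an example showing that a correction is unavoidable.

## 2 Related Work

The closest work is Grant et al. (2019), which contains the only earlier proof of this theorem that we know. It combines the confidence-bound decomposition of Russo & Van Roy (2014) with a Poisson concentration inequality of Grant et al. (2020). We keep its separation of discretisation regret from learning regret, and its outward rounding of the optimal action. We replace its whole analysis of the learning regret. Later work on Poisson sensing treats filtered observations (Grant & Szechtman, 2020) and Cox process models (Mutný & Krause, 2021).

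Analysing TS by Cauchy–Schwarz, without confidence bounds, goes back to Russo & Van Roy (2016). Their argument finishes with an entropy bound, as does that of Bubeck & Sellke (2019) for semi-bandits with bounded losses. Kalkanlı & Özgür (2020) and Hamidi & Bayati (2021) use the same step in linear bandits. The latter need only finite noise variance, and sum posterior variances with a log-determinant potential. Zhang (2021, Lemma 1 and Proposition 2) calls the step *decoupling* and uses it to reduce Bayesian regret to a cumulative squared error.

Our inequality (4) is a one-coordinate form of this known step. What we add is to centre it at the empirical mean. The squared errors can then be summed directly, with no entropy or potential function. Indexing an arm's observations by sample number is also standard (Lattimore & Szepesvári, 2020, Section 4.6).

## 3 Model and solution

### 3.1 Reward and regret

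Given a rate $\lambda:[0,1]\to[0,\lambda_{\max}]$, each round produces an independent Poisson process with that rate. The action $A_t$ is a union of at most $U$ intervals. It is chosen before the events of round $t$ occur, and the events falling in it are observed. With $C\ge0$, the expected reward and the Bayesian regret are

$$
r(A)=\int_A(\lambda(x)-C)\,dx,\qquad BReg(T)=\sum_{t=1}^T\mathbb E\big[r(A^*)-r(A_t)\big],
$$

where $A^*$ maximises $r$. No smoothness of $\lambda$ is assumed.

### 3.2 Inference

Round $t$ uses a mesh of $K_t$ equal bins. The schedule is deterministic and $K_t$ divides $K_{t+1}$, as in the doubling scheme of Grant et al. (2019). An *epoch* is the set of rounds $t\le T$ that share a given mesh. The mean count in a bin $B$ is $\theta_B=\int_B\lambda(x)\,dx$.

Round $t$ is restricted to the set $\mathcal A_t$ of actions made of whole bins. Each earlier action has therefore either covered a current bin or missed it entirely. The data $\mathcal F_t$ consist of the earlier actions and, for each earlier round, the counts in those current bins that were sensed. Event locations may also be included without changing the proof. We write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$.

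The prior on $\lambda$ is arbitrary, and the same prior defines the posterior and the expectation in the regret. It may be fixed throughout. We also allow each epoch its own prior, which is then used for that epoch's posteriors and that epoch's terms of $BReg(T)$.

The second option accommodates the explicit sampler of Grant et al. On each mesh they give the bin averages $\psi_B=K_t\theta_B$ independent $\mathrm{TG}(\alpha,\beta)$ laws, meaning Gamma laws with shape $\alpha$ and rate $\beta$ truncated to $[0,\lambda_{\max}]$. No single prior does this on two different meshes, because averaging independent copies reduces the variance. On any one mesh, suppose $B$ has been sensed $N_B$ times and has yielded $H_B$ events. Their sampler chooses actions from past counts and independent randomness, so the likelihood of the actions and counts is proportional to $\prod_B\psi_B^{H_B}e^{-N_B\psi_B/K_t}$. The posterior is thus the product of the laws $\mathrm{TG}(\alpha+H_B,\beta+N_B/K_t)$, which is what they sample from.

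### 3.3 Thompson sampling

> **Algorithm 1.** In each round $t$:
> 1. Using fresh randomness, draw $(\tilde\theta_B)_B$ from the posterior law of $(\theta_B)_B$ given $\mathcal F_t$.
> 2. Play the $A_t\in\mathcal A_t$ that maximises $\sum_{B\subseteq A}\tilde\theta_B-C|A|$, breaking ties by a fixed rule.

Let $A_t^*$ maximise $r$ over $\mathcal A_t$, with the same rule for ties. We use just one property of the algorithm:

$$
\text{given }\mathcal F_t,\ A_t\text{ is independent of }\lambda\text{ and has the same law as }A_t^*.\tag{2}
$$

This equality of laws is also the key step of the original proof. Neither proof applies to a sampler whose prior differs from the one defining the regret, and some link between the two is necessary. For example, if $\lambda\equiv2C>0$ and $\beta\to\infty$, the truncated Gamma sampler senses nothing with probability tending to one, and its regret tends to $CT$.

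## 4 Regret Bound

**Theorem 1.** *In the setting of Section 3, let $\underline Kt^{1/3}\le K_t\le\overline Kt^{1/3}$ for all $t$, where $\underline K,\overline K>0$. For every $T\ge1$, Algorithm 1 satisfies*

$$
BReg(T)\le\overline K\lambda_{\max}T^{1/3}+\Big(3CU\underline K^{-1}+\sqrt{3\overline K\lambda_{\max}\log T}\Big)T^{2/3}.\tag{3}
$$

*Moreover, (1) holds exactly as printed in each of the following cases:*

*(a) the prior of each epoch is a histogram prior, that is, it makes $\lambda$ constant on that epoch's bins;*

*(b) $(CU/\underline K)^2\le2\overline K\lambda_{\max}\log T$.*

The only term of (3) that exceeds its counterpart in (1) is $3CU\underline K^{-1}T^{2/3}$. This is also the value that the original argument supports. Grant et al. bound the discretisation regret of round $t$ by $2CU/K_t$, as we do, but drop a factor of $3$ when summing over $t$. Appendix B shows that (1) is false in general with the smaller constant.

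*Proof of Theorem 1.* Write

$$
r(A^*)-r(A_t)=\big[r(A^*)-r(A_t^*)\big]+\big[r(A_t^*)-r(A_t)\big].
$$

The first bracket is the discretisation regret.

**Lemma 1.** *For every rate, $r(A^*)-r(A_t^*)\le2CU/K_t$. The difference is zero if $\lambda$ is constant on the bins of round $t$.*

Since $\sum_{t\le T}t^{-1/3}\le\frac32T^{2/3}$, the first brackets sum to at most $3CU\underline K^{-1}T^{2/3}$.

In the second bracket the sensing costs cancel in expectation, because $\mathbb E|A_t^*|=\mathbb E|A_t|$ by (2). What remains is a sum over bins, which we bound one at a time.

**Lemma 2.** *Let $B$ be a bin of an epoch $S$, and put $m=\lambda_{\max}|B|$. Then*

$$
\sum_{t\in S}\mathbb E\Big[\big(\mathbb I\{B\subseteq A_t^*\}-\mathbb I\{B\subseteq A_t\}\big)\theta_B\Big]\le m+\sqrt{m|S|\log_2T}.
$$

An epoch with $k_j$ bins and $n_j$ rounds thus contributes at most $\lambda_{\max}+\sqrt{\lambda_{\max}k_jn_j\log_2T}$. The $k_j$ at least double from one epoch to the next, so there are at most $K_T$ epochs and $\sum_jk_j\le2K_T$. Since $\sum_jn_j=T$, Cauchy–Schwarz gives

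$$
\sum_{t=1}^T\mathbb E\big[r(A_t^*)-r(A_t)\big]\le\lambda_{\max}K_T+\sqrt{2\lambda_{\max}K_TT\log_2T}.
$$

Now $K_T\le\overline KT^{1/3}$ and $2\log_2T\le3\log T$ yield (3).

In case (a) the discretisation term vanishes by Lemma 1, and (1) follows. In case (b) we have $2CU\underline K^{-1}\le\sqrt{8\overline K\lambda_{\max}\log T}$, and (1) follows from (3) because $\sqrt8+\sqrt3<\sqrt{24}$. ∎

## 5 Conclusion

We have derived the $O(T^{2/3}\sqrt{\log T})$ regret bound for TS in sensor placement from second moments alone. The tails of the Poisson distribution, which shaped the original analysis, play no role. The logarithm comes from summing the variances of successive sample means. We do not claim that the constants in (3) are the best possible.

## A Regret bound proofs

### Proof of Lemma 1

Round each interval of $A^*$ outwards to the mesh. The union of the rounded intervals lies in $\mathcal A_t$. The added set has length at most $2U/K_t$, and $\lambda-C\ge-C$ on it. This proves the first claim.

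The second claim is needed only for case (a). Draw one $V$ uniformly from $[0,1)$ and move every endpoint $x$ of $A^*$ to $\lfloor K_tx+V\rfloor/K_t$. This preserves the weak order of the endpoints and gives an action in $\mathcal A_t$. Each endpoint moves to an end of its bin and keeps its mean. If $\lambda$ is constant on bins, then $x\mapsto\int_0^x(\lambda-C)$ is affine on each bin. The rounded action therefore has mean reward $r(A^*)$, so $r(A_t^*)\ge r(A^*)$. ∎

### Proof of Lemma 2

Write $\theta=\theta_B\in[0,m]$, $I_t=\mathbb I\{B\subseteq A_t\}$, $I_t^*=\mathbb I\{B\subseteq A_t^*\}$ and $N_t=\sum_{s<t}I_s$.

Let $Y_1,Y_2,\dots$ be the counts in $B$ on the successive occasions that it is sensed, starting from round 1. To make the sequence infinite, imagine that $B$ is sensed in every round after $S$. Each decision to sense is made before that round's events occur, so given $\lambda$ the $Y_n$ are independent Poisson$(\theta)$ variables. Let $\bar Y_n$ be the mean of the first $n$, and put $D_0=0$ and $D_n=(\theta-\bar Y_n)^2$ for $n\ge1$. Then

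$$
\mathbb ED_n=\mathbb E\theta/n\le m/n\qquad(n\ge1).
$$

Fix $t\in S$. By (2), $\mathbb E_tI_t^*$ and $\mathbb E_tI_t$ have a common value $p_t$. If $N_t=0$, we use the trivial bound

$$
\mathbb E_t[(I_t^*-I_t)\theta]\le mp_t=m\,\mathbb E_tI_t.
$$

If $N_t\ge1$, then

$$
\mathbb E_t[(I_t^*-I_t)\theta]
=\mathbb E_t\big[(I_t^*-p_t)(\theta-\bar Y_{N_t})\big]
\le\sqrt{p_t\,\mathbb E_tD_{N_t}}
=\sqrt{\mathbb E_t[I_tD_{N_t}]}.\tag{4}
$$

Both equalities use that $\bar Y_{N_t}$ is determined by $\mathcal F_t$, and that $I_t$ is independent of $\theta$ given $\mathcal F_t$. The first also uses $\mathbb E_t[I_t^*-p_t]=0$. The inequality is Cauchy–Schwarz, with $\mathbb E_t(I_t^*-p_t)^2=p_t(1-p_t)\le p_t$.

The rounds with $I_t=1$ have distinct values of $N_t$, all in $\{0,\dots,T-1\}$. Summing the two cases over $S$ and applying Cauchy–Schwarz therefore gives

$$
\begin{aligned}
\sum_{t\in S}\mathbb E[(I_t^*-I_t)\theta]
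&\le m\,\mathbb E\sum_{t\in S}I_t\,\mathbb I\{N_t=0\}+\Big(|S|\,\mathbb E\sum_{t\in S}I_tD_{N_t}\Big)^{1/2}\\
&\le m+\Big(|S|\sum_{n=1}^{T-1}\mathbb ED_n\Big)^{1/2}.
\end{aligned}
$$

Finally, $\mathbb ED_n\le m/n\le m\log_2(1+1/n)$, and these bounds telescope to $m\log_2T$. ∎

## B The discretisation constant

**Proposition 1.** *Inequality (1) can fail, even under a single prior for which the truncated Gamma sampler draws from the exact posterior given the counts in every round $t\le T$.*

*Proof.* Take $U=C=\alpha=\beta=1$, $\lambda_{\max}=10$ and $T=10^{12}$. Let $K_t=2$ for $t\le T$, and let $K_t=2^{j+1}$ for $8^{j-1}T<t\le8^jT$, $j\ge1$. This doubling schedule satisfies the hypothesis with $\underline K=2\cdot10^{-4}$ and $\overline K=2$.

Draw $\psi_1,\psi_2$ independently from $\mathrm{TG}(1,1)$. Let $\lambda$ equal $10$ on $[\frac12-\frac{\psi_1}{20},\frac12+\frac{\psi_2}{20}]$ and $0$ elsewhere. The two bin averages are $\psi_1$ and $\psi_2$, so the sampler is exact by Section 3.2.

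Sensing the support of $\lambda$ earns $\frac9{20}(\psi_1+\psi_2)$. No action in $\mathcal A_t$ earns more than $\frac12\sum_k(\psi_k-1)^+$. Since $e^{-x}-e^{-10}\le P(\psi_1>x)\le e^{-x}$, the expected regret in each round is at least

$$
\tfrac9{10}\mathbb E\psi_1-\mathbb E(\psi_1-1)^+
=\mathbb E\min(\psi_1,1)-\tfrac1{10}\mathbb E\psi_1
\ge1-e^{-1}-e^{-10}-\tfrac1{10}>0.53.
$$

Hence $BReg(T)>0.53\,T$. On the right of (1), $CU\underline K^{-1}T^{2/3}=0.5\,T$, and the remaining terms total

$$
8\big(\log(T+1)\log T+20\big)\cdot10^4+\sqrt{480\log T}\cdot10^8<0.012\,T.
$$

The right side of (1) is therefore below $0.512\,T$. ∎
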